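# An Elementary Proof of Uniform Convergence for the Worst-Case ROC Curve

Claude

*Autonomous unpublished manuscript*

## Abstract

This note gives a short proof of Wang's theorem that the worst-case ROC curve over a Wasserstein ball, and the two worst-case rates behind it, can be estimated uniformly at the root-$n$ rate. The original proof uses optimal-transport duality and a uniform-entropy inequality, and it assumes that two classes of dual functions are of Vapnik–Chervonenkis type. We use neither tool and drop that assumption. A worst-case rate is determined by averages, over distances, of the probability that a case lies farther than that distance from an error. At a fixed distance these events are nested in the threshold, so the Cauchy–Schwarz inequality reduces the theorem to Doob's inequality for a simple random walk. The proof applies to every Borel score and gives explicit constants.

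**Keywords:** Wasserstein distance, ROC curve, uniform convergence, distribution shift.

**JEL Classification:** C13, C14, C44

## 1 Introduction

An algorithm that outperforms a doctor on past cases may cease to do so when its input data shift. Wang (n.d.) therefore compares the doctor with the algorithm's worst-case receiver operating characteristic (ROC) curve. At each threshold, this curve uses the highest false positive rate (FPR) and the lowest true positive rate (TPR) over a Wasserstein ball around the distribution of past cases. In practice, the center of the ball is estimated from a validation sample.

Our subject is Wang's Theorem 1, the main statistical result of that paper. It states that the estimated worst-case rates and curve converge uniformly at the rate $n^{-1/2}$. The paper's later replacement and welfare bounds take these estimation errors as inputs, and we do not revisit them.

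Wang derives dual formulas for the rates from the strong duality theorem of Blanchet and Murthy (2019), with an approximation argument for open events. The formulas lead to an empirical process in two parameters, the threshold and a Lagrange multiplier. This process is controlled by a chaining bound (van der Vaart and Wellner, 2011) under an assumed bound on covering numbers, which a further lemma verifies for logistic scores.

We avoid the two-parameter process. First, we compute the worst case directly, by leaving in place the cases farthest from an error and moving the rest. Second, the Cauchy–Schwarz inequality replaces the supremum over the multiplier by an integral over distances. Third, at each distance, the supremum over thresholds runs over nested events, and symmetrization turns it into the maximum of a simple random walk. The resulting bound is integrable over distances because the data have a finite first moment, which Wang also assumes. Apart from elementary measure theory, the only result we quote is Doob's inequality for this walk.

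The conclusion is also stronger. The score need not be continuous or of limited complexity, so random forests and neural networks are covered, and the bound on the rates holds at every sample size.

The formula for the worst case at one threshold is known. It follows from transport duality (Blanchet and Murthy, 2019; Gao and Kleywegt, 2023), of which Zhang et al. (2022) give a short general proof. The principle of moving the nearest cases first appears in the first two of these papers, in Chen et al. (2024) and in Wang, and Ho-Nguyen and Wright (2023) give a related formula for classifiers. The form we use, an average over distances, is that of Calafiore (2026, equation (1)) and Xu et al. (2026, equation (3)). We prove it so that no part of the argument rests on duality. Those two papers combine it with a confidence band to obtain guarantees for a single failure set, simultaneously over budgets. Wang's theorem fixes the budget and needs uniformity over a continuum of failure sets. Such uniformity is usually obtained from entropy conditions, as in Lee and Raginsky (2018).

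Two further ideas come from Wang. The passage from the rates to the curve is a shortened version of the original one. Wang also observes, in Theorem 5(i), that nesting removes the need for a complexity condition under a pointwise budget, which lets each case move at most a fixed distance. Our contribution is the square-integral bound that carries this observation over to the Wasserstein ball.

Section 2 defines the worst-case rates and gives the formula for them. Section 3 states the theorem, and Section 4 concludes. All proofs are in Appendix A.

## 2 Worst-case rates under distribution shift

### 2.1 Setup

A case is a pair $Z=(X,Y)$, with $X$ in a closed set $\mathcal X\subseteq\mathbb R^d$ and $Y\in\{0,1\}$. The score $m:\mathcal X\to[0,1]$ is a fixed Borel function. If it was fitted on an independent training sample, we condition on that sample. At threshold $c\in[0,1]$, a case is classified as positive when $m(X)>c$. The validation cases $Z_1,\dots,Z_n$ are independent draws from $P_0$, and $\widehat{\mathbb P}_n$ is their empirical distribution. We write $\pi_y=P_0(Y=y)$ and $\widehat\pi_y=\widehat{\mathbb P}_n(Y=y)$.

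The cost $\kappa$ of moving $(x,y)$ to $(x',y')$ is $\|x-x'\|_2$ if $y=y'$ and is infinite otherwise. For a budget $\varepsilon>0$, the ball around a distribution $P$ is

$$
\mathcal B_\varepsilon(P)=\bigl\{Q:\ \inf\mathbb E\,\kappa(Z,Z')\le\varepsilon\bigr\},
$$

where the infimum is over couplings with $Z\sim P$ and $Z'\sim Q$. Every member of the ball has the same class probabilities as $P$.

### 2.2 The worst-case ROC curve

**Definition 1** (Worst-case rates and curve; Wang). *The worst-case TPR and FPR are*

$$
\underline\beta_\varepsilon(c;P)=\inf_{Q\in\mathcal B_\varepsilon(P)}Q(m(X)>c\mid Y=1),\qquad
\overline\alpha_\varepsilon(c;P)=\sup_{Q\in\mathcal B_\varepsilon(P)}Q(m(X)>c\mid Y=0),
$$

*and the worst-case ROC curve is*

$$
g_\varepsilon(\alpha;P)=\sup\{\underline\beta_\varepsilon(c;P):c\in[0,1],\ \overline\alpha_\varepsilon(c;P)\le\alpha\}.
$$

Both rates are nonincreasing in $c$. The estimates are obtained by taking $P=\widehat{\mathbb P}_n$.

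To treat the classes together, put $R_1=\underline\beta_\varepsilon$ and $R_0=1-\overline\alpha_\varepsilon$. If class $y$ is absent from the sample, we set $R_y(\cdot\,;\widehat{\mathbb P}_n)=1$. The probability of this event tends to zero when $\pi_y>0$, so the convention does not affect any $O_p$ statement.

A case of class $y$ is misclassified when $X$ lies in the error region $E_{y,c}$, where

$$
E_{1,c}=\{m\le c\},\qquad E_{0,c}=\{m>c\}.
$$

The smallest mass of class $y$ that remains correctly classified is

$$
U_y(c;P):=\inf_{Q\in\mathcal B_\varepsilon(P)}Q(Y=y,\ X\notin E_{y,c})=P(Y=y)\,R_y(c;P).\tag{2.1}
$$

It depends on $P$ only through the distribution of the distance to an error,

$$
D_{y,c}(Z)=\mathbb I(Y=y)\operatorname{dist}(X,E_{y,c}).
$$

**Proposition 1** (The worst case as an average over distances). *If $\varepsilon>0$ and $E_{y,c}$ is nonempty, then for every distribution $P$,*

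$$
U_y(c;P)=\sup_{r\ge\varepsilon}\frac1r\left(\int_0^rP(D_{y,c}>t)\,dt-\varepsilon\right)_+.\tag{2.2}
$$

*Consequently, for any two distributions $P$ and $P'$,*

$$
|U_y(c;P')-U_y(c;P)|^2\le\frac1\varepsilon\int_0^\infty\bigl|(P'-P)(D_{y,c}>t)\bigr|^2\,dt.\tag{2.3}
$$

**Remark 1** (The estimators are Wang's). The integral in (2.2) equals $\mathbb E_P\min\{D_{y,c},r\}$. Substituting $\lambda=1/r$ gives

$$
U_y(c;P)=\sup_{\lambda\ge0}\bigl\{\mathbb E_P\min\{1,\lambda D_{y,c}\}-\lambda\varepsilon\bigr\},
$$

because the objective is zero at $\lambda=0$ and negative for $\lambda>1/\varepsilon$. Now take $P=\widehat{\mathbb P}_n$, divide by $\widehat\pi_y$ and, for $y=0$, subtract from one. The results are the estimators in Wang's equations (3.1) and (3.2).

## 3 Statistical theory

### 3.1 Estimating the worst-case ROC curve

Write $A(c)=\overline\alpha_\varepsilon(c;P_0)$ and $B(c)=\underline\beta_\varepsilon(c;P_0)$, and let $\widehat A$ and $\widehat B$ be their estimates.

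**Assumption 1** (Moment and regularity). *Fix $\varepsilon>0$ and $\mathcal C=[c_l,c_u]\subset(0,1)$.*

*(i) We have $0<\pi_1<1$ and $\mathbb E\|X\|_2<\infty$, and $E_{0,c}$ and $E_{1,c}$ are nonempty for every $c\in\mathcal C$.*

*(ii) On $\mathcal C$, the functions $A$ and $B$ are continuously differentiable, with $-A'\ge\underline L_\alpha>0$ and $|B'|\le L_\beta$. The interval $[\alpha_l,\alpha_u]\subset(0,1)$ satisfies $A(c_l)>\alpha_u+b_C$ and $A(c_u)<\alpha_l-b_C$ for some $b_C>0$.*

These are the hypotheses of Wang's Theorem 1, without the covering condition and the continuity of $m$. Denote the errors in the two rates by

$$
\delta_{0,n}=\sup_{c\in\mathcal C}|\widehat A(c)-A(c)|,\qquad
\delta_{1,n}=\sup_{c\in\mathcal C}|\widehat B(c)-B(c)|.
$$

Our bound on them depends on the score only through two mean distances,

$$
M_0=\mathbb E[\operatorname{dist}(X,E_{0,c_u})\mid Y=0],\qquad
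M_1=\mathbb E[\operatorname{dist}(X,E_{1,c_l})\mid Y=1].
$$

Both are finite under Assumption 1(i), since $\operatorname{dist}(X,E)\le\|X\|_2+\|x\|_2$ for any $x\in E$.

**Theorem 1** (Uniform convergence for an arbitrary score).

*(i) Under Assumption 1(i), for every $n\ge1$ and $y\in\{0,1\}$,*

$$
\bigl(\mathbb E\,\delta_{y,n}^2\bigr)^{1/2}\le\frac{1+4\sqrt{M_y/\varepsilon}}{\sqrt{n\pi_y}}.\tag{3.1}
$$

*In particular, $\delta_{0,n}+\delta_{1,n}=O_p(n^{-1/2})$.*

*(ii) If Assumption 1(ii) also holds, then on the event $\{\delta_{0,n}<b_C\}$,*

$$
\sup_{\alpha\in[\alpha_l,\alpha_u]}\bigl|g_\varepsilon(\alpha;\widehat{\mathbb P}_n)-g_\varepsilon(\alpha;P_0)\bigr|\le\delta_{1,n}+\frac{L_\beta}{\underline L_\alpha}\,\delta_{0,n}.\tag{3.2}
$$

*In particular, the left side is $O_p(n^{-1/2})$.*

**Remark 2** (Why a first moment suffices). The square in (2.3) matters. Let $D^*=\sup_{c\in\mathcal C}D_{y,c}$. At distance $t$, the mean squared sampling error is at most $16P_0(D^*>t)/n$, and this tail probability integrates to $\mathbb E D^*$. An $L_1$ bound in place of (2.3) would instead require $\int_0^\infty\sqrt{P_0(D^*>t)}\,dt<\infty$. That condition, familiar from del Barrio et al. (1999), is stronger than a second moment and would not give the full theorem.

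### 3.2 The complexity condition

Wang's covering condition implies that, at every fixed radius, the functions $\min\{1,\lambda D_{1,c}\}$ with $\lambda\in[0,1/\varepsilon]$ and $c\in\mathcal C$ have $L_2$ covering numbers that are bounded over all finitely supported distributions. The next example, which the proof does not use, shows that this can fail for a continuous score on the line.

**Example 1** (A score with unbounded covering numbers). For each $k\in\{2,4,8,\dots\}$, take a $k\times k$ Hadamard matrix $(h_{ji})$, thresholds $c_1>\dots>c_k$ in $\mathcal C$, and points $x_1,\dots,x_k\in\mathbb R$. Near $x_i$, let $m$ decrease continuously and strictly in $|x-x_i|$ from one to zero, crossing $c_j$ at distance $4^j(3+h_{ji})\varepsilon$. Place these bumps, for all $k$ and $i$, on disjoint intervals tending to infinity, and set $m=0$ elsewhere.

With $\lambda_j=1/(4^{j+1}\varepsilon)$,

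$$
\min\{1,\lambda_jD_{1,c_j}(x_i,1)\}=(3+h_{ji})/4.
$$

Under the uniform distribution on the cases $(x_i,1)$, these $k$ functions are at mutual $L_2$ distance $8^{-1/2}$. Since $k$ is unbounded, the covering condition fails. The bound (3.1) still holds for this score, under every $P_0$ with a finite first moment and $0<\pi_1<1$.

## 4 Conclusion

Uniform root-$n$ estimation of the worst-case rates follows from the nesting of the decision regions and a first moment of the data. The complexity of the score plays no role, and smoothness of the rates is needed only to pass from them to the ROC curve. As in Wang's theorem, the result concerns exactly computed rates, and any error in computing the distances to the error regions must be added to the bounds.

## References

Blanchet, J. and Murthy, K. (2019). Quantifying distributional model risk via optimal transport. *Mathematics of Operations Research*, 44(2):565–600.

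Calafiore, G. C. (2026). Simultaneous risk certification and robustness to distributional shift for scenario decisions. *arXiv preprint arXiv:2612.41884*.

Chen, Z., Kuhn, D., and Wiesemann, W. (2024). Data-driven chance constrained programs over Wasserstein balls. *Operations Research*, 72(1):410–424.

del Barrio, E., Giné, E., and Matrán, C. (1999). Central limit theorems for the Wasserstein distance between the empirical and the true distributions. *Annals of Probability*, 27(2):1009–1071.

Doob, J. L. (1953). *Stochastic Processes*. Wiley, New York.

Gao, R. and Kleywegt, A. J. (2023). Distributionally robust stochastic optimization with Wasserstein distance. *Mathematics of Operations Research*, 48(2):603–655.

Ho-Nguyen, N. and Wright, S. J. (2023). Adversarial classification via distributional robustness with Wasserstein ambiguity. *Mathematical Programming*, 198(2):1411–1447.

Lee, J. and Raginsky, M. (2018). Minimax statistical learning with Wasserstein distances. In *Advances in Neural Information Processing Systems*, volume 31.

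van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer, New York.

van der Vaart, A. W. and Wellner, J. A. (2011). A local maximal inequality under uniform entropy. *Electronic Journal of Statistics*, 5:192–203.

Wang, D. (n.d.). Robust replacement of human decision makers under distribution shift. Manuscript, Department of Economics, University of California, Riverside.

Xu, H., Lanzetti, N., and Paccagnan, D. (2026). Tight out-of-distribution assessment and certification of learning-based methods. *arXiv preprint arXiv:2612.50624*.

Zhang, L., Yang, J., and Gao, R. (2022). A short and general duality proof for Wasserstein distributionally robust optimization. *arXiv preprint arXiv:2205.00362*.

## A Proofs

### A.1 Proof for Section 2

*Proof of Proposition 1.* Write $E=E_{y,c}$, $D=D_{y,c}$ and $K=(\mathcal X\setminus E)\times\{y\}$. Let $v\in[0,1]$ be the right side of (2.2), and recall that the integral there equals $\mathbb E_P\min\{D,r\}$.

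*Step 1: no shift leaves less than $v$.* Let $Q\in\mathcal B_\varepsilon(P)$, and let $(Z,Z')$ couple $P$ and $Q$. If $\kappa(Z,Z')<D(Z)$, then both labels equal $y$ and $X'\notin E$, so $Z'\in K$. Hence

$$
\min\{D(Z),r\}\le\kappa(Z,Z')+r\,\mathbb I(Z'\in K).
$$

Taking expectations and the infimum over couplings gives $\mathbb E_P\min\{D,r\}\le\varepsilon+rQ(K)$ for every $r\ge\varepsilon$. Thus $Q(K)\ge v$.

*Step 2: some shift leaves little more than $v$.* We may assume $v<1$. Fix $u\in(v,1)$ and a quantile $r\ge0$ with $P(D>r)\le u\le P(D\ge r)$. Draw $Z\sim P$. Splitting the tie $\{D=r\}$ with an independent coin gives an event $H$ of probability $u$ with $\{D>r\}\subseteq H\subseteq\{D\ge r\}$. Then

$$
\mathbb E[D\,\mathbb I(H^c)]=\mathbb E_P\min\{D,r\}-ru<\varepsilon.
$$

The inequality is immediate if $r<\varepsilon$, and it follows from $u>v$ if $r\ge\varepsilon$. Let $\eta=\varepsilon-\mathbb E[D\,\mathbb I(H^c)]>0$.

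Fix a dense sequence in $E$. On $H^c\cap\{Y=y\}$, move $X$ to the first point of the sequence within distance $D+\eta$, and otherwise leave the case in place. This move is measurable and has expected cost at most $\varepsilon$. The moved case can lie in $K$ only on $H$, so $U_y(c;P)\le u$. Letting $u\downarrow v$ completes the proof of (2.2).

*Step 3: two centers.* Put $\Delta(t)=(P'-P)(D>t)$. By (2.2) and the Cauchy–Schwarz inequality,

$$
|U_y(c;P')-U_y(c;P)|\le\sup_{r\ge\varepsilon}\frac1r\int_0^r|\Delta(t)|\,dt\le\left(\frac1\varepsilon\int_0^\infty\Delta(t)^2\,dt\right)^{1/2}.\qquad\square
$$

### A.2 Proofs for Section 3

We use Doob's $L_2$ inequality (Doob, 1953, Chapter VII) in its simplest case: for independent uniform signs $\sigma_1,\dots,\sigma_N$,

$$
\mathbb E\max_{0\le k\le N}(\sigma_1+\dots+\sigma_k)^2\le4N.\tag{A.1}
$$

The following lemma is a standard application of symmetrization (see van der Vaart and Wellner, 1996, Section 2.3). We give the argument in full.

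**Lemma 1** (Nested events). *Let $\mathcal S$ be a countable family of events, totally ordered by inclusion and contained in an event $S^*$. Then*

$$
\mathbb E\sup_{S\in\mathcal S}|(\widehat{\mathbb P}_n-P_0)(S)|^2\le16P_0(S^*)/n.
$$

*Proof.* Take an independent copy $(Z_i')$ of the sample and independent uniform signs $(\sigma_i)$. By Jensen's inequality, the symmetry of $\mathbb I_S(Z_i)-\mathbb I_S(Z_i')$ under exchange of $Z_i$ and $Z_i'$, and $(a+b)^2\le2a^2+2b^2$,

$$
n^2\,\mathbb E\sup_S|(\widehat{\mathbb P}_n-P_0)(S)|^2
\le\mathbb E\sup_S\Bigl|\sum_i\sigma_i\{\mathbb I_S(Z_i)-\mathbb I_S(Z_i')\}\Bigr|^2
\le4\,\mathbb E\sup_S\Bigl|\sum_{i:Z_i\in S}\sigma_i\Bigr|^2.
$$

Condition on the sample, and let $N$ be the number of cases in $S^*$. The sets $\{i:Z_i\in S\}$ are nested, so they are initial segments of a single ordering of these $N$ cases. By (A.1), the last supremum has conditional expectation at most $4N$. Finally, $\mathbb EN=nP_0(S^*)$. $\square$

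*Proof of Theorem 1.* Fix $y$. Write $U,R$ for $U_y,R_y$ at $P_0$, and $\widehat U,\widehat R$ for the same functions at $\widehat{\mathbb P}_n$, so that $\delta_{y,n}=\sup_{\mathcal C}|\widehat R-R|$. Since $R$ and $\widehat R$ are monotone, this supremum is unchanged if $c$ is restricted to the countable set $\mathcal C_0\subset\mathcal C$ of rational points, endpoints and discontinuities of $R$. The supremum in (2.2) can likewise be restricted to rational $r$. All quantities in Steps 1 and 2 are therefore measurable.

*Step 1: the worst-case masses.* The regions $E_{y,c}$ are nested, so $D_{y,c}$ is monotone in $c$. On $\mathcal C$ it is at most $D^*$, where $D^*=D_{0,c_u}$ if $y=0$ and $D^*=D_{1,c_l}$ if $y=1$. For each $t$, the events $\{D_{y,c}>t\}$ are thus nested and contained in $\{D^*>t\}$. By (2.3), Tonelli's theorem and Lemma 1,

$$
\begin{aligned}
\mathbb E\sup_{\mathcal C_0}|\widehat U-U|^2
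&\le\frac1\varepsilon\int_0^\infty\mathbb E\sup_{c\in\mathcal C_0}\bigl|(\widehat{\mathbb P}_n-P_0)(D_{y,c}>t)\bigr|^2\,dt\\
&\le\frac{16}{n\varepsilon}\int_0^\infty P_0(D^*>t)\,dt=\frac{16\pi_yM_y}{n\varepsilon}.
\end{aligned}
$$

*Step 2: the worst-case rates.* By (2.1),

$$
\pi_y(\widehat R-R)=(\widehat U-U)+(\pi_y-\widehat\pi_y)\widehat R,
$$

which also holds when $\widehat\pi_y=0$. Since $0\le\widehat R\le1$ and $\mathbb E(\widehat\pi_y-\pi_y)^2\le\pi_y/n$, the triangle inequality in $L_2$ gives

$$
\pi_y\bigl(\mathbb E\,\delta_{y,n}^2\bigr)^{1/2}\le4\sqrt{\frac{\pi_yM_y}{n\varepsilon}}+\sqrt{\frac{\pi_y}{n}}.
$$

This is (3.1), and Markov's inequality gives the rest of part (i).

*Step 3: the curve.* Suppose $\delta_{0,n}<s<b_C$, and fix $\alpha\in[\alpha_l,\alpha_u]$. By Assumption 1(ii), there are thresholds $c_-<c_0<c_+$ in $\mathcal C$ at which $A$ equals $\alpha+s$, $\alpha$ and $\alpha-s$, respectively, and $|c_\pm-c_0|\le s/\underline L_\alpha$. Because $A$ is nonincreasing on $[0,1]$ and strictly decreasing on $\mathcal C$, we have $\{A\le\alpha\}=[c_0,1]$. Hence $g_\varepsilon(\alpha;P_0)=B(c_0)$.

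For the estimated curve, $\widehat A(c_+)<\alpha<\widehat A(c_-)$. The threshold $c_+$ thus satisfies the estimated FPR constraint, and no threshold in $[0,c_-]$ does. Since $\widehat B$ is nonincreasing,

$$
\widehat B(c_+)\le g_\varepsilon(\alpha;\widehat{\mathbb P}_n)\le\widehat B(c_-).
$$

Both ends are within $\delta_{1,n}+L_\beta s/\underline L_\alpha$ of $B(c_0)$. Taking the supremum over $\alpha$ and letting $s\downarrow\delta_{0,n}$ proves (3.2). By part (i), the right side of (3.2) is $O_p(n^{-1/2})$ and $\mathbb P(\delta_{0,n}<b_C)\to1$, which proves part (ii). $\square$
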